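# Decentralized Federated Learning Under Arbitrary Channel Noise: A Sharp Threshold and Near-Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for Decentralized Federated Learning (DFL) over noisy links usually require independent, zero-mean noise. In that setting, Chellapandi, Upadhyay, Hashemi and Żak bound the stationarity and consensus errors after $T$ rounds by $\mathcal O(T^{-1/2})$ plus a residual, assuming a recursion for the consensus error. We remove the independence, zero-mean and recursion hypotheses, and we place no bound on data heterogeneity. The noise may be chosen by an adversary who sees the data and the messages. If its conditional mean has time-averaged power at most $1-\alpha$ times the transmit power, two algorithms attain error $\mathcal O((n\alpha T)^{-2/3})$ with $n$ clients, plus terms of order $T^{-1}\log T$. The noise variance and the topology enter only these smaller terms. At $\alpha=0$, no algorithm converges. On ring, torus and fully connected networks, we prove a lower bound that matches every term, up to one logarithm in the last.

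## I. Introduction

Phones, vehicles and sensors hold training data that is often too large or too private to collect in one place. In DFL they train a common model by exchanging messages with their neighbors. Thermal noise in these messages is well described by independent, centered random vectors. Interference, calibration errors, outages and jamming are not: they can be biased, last for long periods, and depend on what is being sent. We determine how much of this noise DFL can tolerate and how much it slows training.

### A. Related work

Chellapandi et al. [1] analyze three algorithms for smooth non-convex losses under independent zero-mean noise of average variance $\bar D^2$. In their Theorem 1, the bounds for FedNDL1 and FedNDL2 contain a term $T^{3/2}\bar D^2/\rho$, where $\rho$ is the mixing parameter. The bound for FedNDL3 is

$$\mathcal O\Big(\frac{\sigma^2}{n\sqrt T}+\frac1T\sum_t\frac{\gamma_t}{\rho_t}+\frac{\bar D^2}{\sqrt T}\Big),$$

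where $\rho_t,\gamma_t$ come from an assumed recursion for the consensus error. Their later algorithm FedNMUT [2] has rate $\mathcal O(T^{-1/2})$ under bounded client dissimilarity. DIMIX [3] has rate $\mathcal O(T^{-1/3+\epsilon})$ and also allows time-varying graphs. Noise-robust gradient tracking [4], [5] treats convex problems. All of these use zero-mean noise. Over perfect links, variance reduction gives the rate $(nT)^{-2/3}$ [6].

For noise that is not centered, the known guarantees are weaker. A persistent bias leaves SGD with an error floor [7]. Compressed gossip [8] tolerates biased errors, but needs them to be smaller than the message in every round. Wang and Tan [9] study convex server-based learning, with guarantees that degrade with a total corruption budget. Michelusi [10] treats external interference in over-the-air decentralized gradient descent.

Our methods draw on coding theory. Simulating a network protocol over noisy discrete links goes back to [11]. Adversarial noise thresholds are studied in [12], with feedback in [13], and with secret randomness in [14]. For a single real-valued link, the closest ideas are Schalkwijk–Kailath feedback coding [15], zooming quantizers [16], rateless codes for individual channels [17], and feedback coding under norm-limited noise [18]. We claim no novelty for one-way transmission. In learning, each message depends on earlier messages that may have been misread, and gradients computed at misread points are wasted.

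### B. Contribution

We improve Theorem 1 of [1] in three ways.

1. **Weaker hypotheses.** The noise may be biased, dependent and adversarial. Neither bounded dissimilarity nor a consensus recursion is assumed.
2. **A faster rate.** The leading term is $(n\alpha T)^{-2/3}$, with no residual. The exponent comes from standard variance reduction. What is new is that it survives such noise.
3. **Matching converses.** The condition $\alpha>0$ is exactly the threshold for convergence, and the dependence of the rate on $\alpha$ is optimal.

## II. Problem Statement

There are $n\ge2$ clients, who seek a stationary point of

$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^d,\quad d\ge2,\qquad f(0)-\inf f\le\Delta .$$

They lie on an undirected graph of diameter $R$. We write $\mathcal N_i$ for client $i$ together with its neighbors.

In each round $t=1,\dots,T$, a client may make one *oracle call*. It draws a fresh sample $\xi$ and obtains the stochastic gradient $\widetilde\nabla f_i(\cdot,\xi)$ at up to two points chosen beforehand. In the same round, each client $j$ broadcasts one vector $m_j^{(t)}\in\mathbb R^d$, and each neighbor $i$ receives

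$$y_{ij}^{(t)}=m_j^{(t)}+\delta_{ij}^{(t)},\qquad\|m_j^{(t)}\|^2\le P .$$

There is no power limit in [1]. We impose one, with any $P>0$, because otherwise amplifying the messages would remove the noise.

After round $T$, client $i$ returns a list of models $x_i^{(0)},\dots,x_i^{(K-1)}$. Let $\bar x_k$ be the average of the $k$-th models and let $(C.E)_k=\frac1n\sum_i\|x_i^{(k)}-\bar x_k\|^2$. The error is

$$\mathcal E_T=\frac1K\sum_{k=0}^{K-1}\mathbb E\Big[\|\nabla f(\bar x_k)\|^2+L^2(C.E)_k\Big].$$

This is the criterion of [1], where the list has one model per round.

**Definition 1 (Echo and keys).** The channel has an *echo* if $\delta_{ij}^{(t)}=\delta_j^{(t)}$ depends only on the sender, who also observes the perturbed message. The clients have *keys* if each shares with its neighbors random variables that the channel does not observe.

The updates in [1] and [2] use sender-indexed noise and contain the client's own perturbed message, so they have an echo. If the noise is independent of the clients' actions, any common randomness serves as a key. Our first algorithm needs only an echo, and our second needs only keys. Both reproduce the following protocol.

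### A. The reference protocol

The protocol is written for perfect links. It combines the SARAH/SPIDER estimator [19]–[21], modular summation as in secure aggregation [22], and a spanning tree as in [23].

Fix a breadth-first tree, a number of iterations $K$, and a batch size $M$. Set

$$\tau=\min\{nM,K\},\qquad\varepsilon=\frac{\sqrt{L\Delta/d}}{T},\qquad\mathcal B=\{I\in\mathbb Z^d:\|I\|\le nT^5\sqrt d\}.$$

Lemma 1 provides an additive map $\pi:\mathbb Z^d\to\mathbb Z_Q$ that is injective on $\mathcal B$. The protocol runs in *stages*. In each stage, every client broadcasts one symbol of $\mathbb Z_Q$. Starting from $x_0=0$, iteration $k=0,\dots,K-1$ is as follows.

1. **One stage.** If $\tau$ divides $k$, client $i$ averages $\tau M$ stochastic gradients at $x_k$. Otherwise it averages $M$ differences $\widetilde\nabla f_i(x_k,\xi)-\widetilde\nabla f_i(x_{k-1},\xi)$. It divides the result by $\varepsilon$ and rounds each coordinate to an adjacent integer, at random and without bias. This gives $I_i\in\mathbb Z^d$, and the client broadcasts $\pi(I_i)$.
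2. **$R$ stages.** Client $i$ broadcasts $\pi(I_i)$ plus the last symbols of its children. The root's last symbol is then $\pi(\sum_iI_i)$.
3. **$R$ stages.** The root repeats its last symbol, and every other client repeats the last symbol of its parent.
4. Each client lets $I$ be the preimage in $\mathcal B$ of its own last symbol, or $0$ if there is none. It sets $g_k=\varepsilon I/n$ if $\tau$ divides $k$, and $g_k=g_{k-1}+\varepsilon I/n$ otherwise. Then $x_{k+1}=x_k-g_k/(2L)$.

Each client returns $x_0,\dots,x_{K-1}$, replacing by $0$ any point of norm above $T^2\sqrt{\Delta/L}$. This list is a function of the client's own string of symbols.

There are $S=(2R+1)K$ stages. Stage $\ell$ needs $N_\ell$ oracle calls per client, and

$$N:=\sum_\ell N_\ell\le KM+\lceil K/\tau\rceil\tau M\le3KM .$$

A *view* $H$ of client $i$ at stage $\ell$ is an assignment of symbols to the members of $\mathcal N_i$ for all stages before $\ell$. The *job* $(\ell,H)$ is the computation that the protocol prescribes for this view, and its result is one symbol. The job is *finished* once its $N_\ell$ calls have been made. In particular, jobs with $N_\ell=0$ are always finished.

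Both algorithms use a gain $\lambda\in(0,1]$ and the notation

$$w_{ij}^{(t)}=\lambda y_{ij}^{(t)}/\sqrt P,\qquad\varphi(u,w)=\sqrt{1+\|w\|^2}-\langle u,w\rangle .$$

### B. Algorithm 1—FedEcho

Lemma 1 also provides a map $\iota$ from $\mathbb Z_Q$ to the unit ball of $\mathbb R^{d-1}$ whose values are at least $\zeta=(nT)^{-24}$ apart. Put $\kappa=(nT)^{-2}$ and

$$\theta_0=1,\qquad\theta_\ell=\tfrac14\kappa^2\zeta e^{-\lambda N_\ell}\theta_{\ell-1}\quad(1\le\ell\le S),\qquad\theta_{S+1}=0 .$$

A string $q_1,q_2,\dots$ is represented by the point $\sum_\ell\theta_\ell\iota(q_\ell)$. To *decode* a point $z$, choose $q_1,\dots,q_S$ in turn, taking $\theta_\ell\iota(q_\ell)$ nearest to $z-\sum_{l<\ell}\theta_l\iota(q_l)$.

Client $j$ has a state $(z_j,s_j)\in\mathbb R^{d-1}\times(0,\infty)$, consisting of a location and a scale, and initially equal to $(0,1)$. Because of the echo, all members of $\mathcal N_j$ hold the same copy of it. Define

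$$\Gamma(z,s;v,h)=\frac{\big(2s(v-z),\ \|v-z\|^2+h^2-s^2\big)}{\|v-z\|^2+h^2+s^2}\in\mathbb R^d .$$

This vector has norm at most $1$, with equality when $h=0$. In every round, client $i$ does the following.

1. Decode $z_j$ for $j\in\mathcal N_i$, obtaining views $\hat H_1,\dots,\hat H_S$.
2. Let $\ell$ be the first stage whose job $(\ell,\hat H_\ell)$ is unfinished, or $S+1$ if there is none. For $l<\ell$, let $q_l$ be the result of job $(l,\hat H_l)$.
3. Broadcast $\sqrt P\,\Gamma(z_i,s_i;v,h)$, where $v=\sum_{l<\ell}\theta_l\iota(q_l)$ and $h=\theta_\ell+\kappa\max_{j\in\mathcal N_i}s_j$.
4. If $\ell\le S$, make one call for job $(\ell,\hat H_\ell)$. Work done on any job is kept.
5. For each $j\in\mathcal N_i$, write $w=w_{ij}^{(t)}=(w',w_d)\in\mathbb R^{d-1}\times\mathbb R$ and update

$$s_j^+=\frac{s_j}{\sqrt{1+\|w\|^2}-w_d},\qquad z_j^+=z_j+s_j^+w'.\tag{1}$$

After round $T$, client $i$ decodes $z_i$ and returns the list determined by that string.

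### C. Algorithm 2—FedKey

This algorithm uses no echo, and the noise may differ from link to link. A *packet* is an element of $\{0,\dots,S\}\times\mathbb Z_Q^2$. The key of client $j$ consists of independent uniform unit vectors $c_j^{(t)}(p)\in\mathbb R^d$, one for each round $t$ and packet $p$. Put $\vartheta=(nT)^{-56}$. In round $t$, client $i$ does the following.

1. If it has completed $\ell$ stages, broadcast $\sqrt P\,c_i^{(t)}(p)$. Here $p=(\ell,q_{i,\ell-1},q_{i,\ell})$ contains its last two symbols, with $q_{i,0}=q_{i,-1}=0$.
2. If it knew its whole view for stage $\ell+1\le S$ at the start of the round, make one of that job's remaining calls, if any. When none remains, complete the stage.
3. For each neighbor $j$, accept every packet $p$ for which some $t'\le t$ satisfies
$$\prod_{r=t'}^t\varphi\big(c_j^{(r)}(p),w_{ij}^{(r)}\big)\le\vartheta .$$
Record the symbols in accepted packets, resolving conflicts arbitrarily.

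The waiting rule in step 2 is that of a network synchronizer [24]. After round $T$, each client returns the list determined by its own string, padded with zeros if necessary.

### D. Assumptions

**Assumption 1 (Mean-squared smoothness).** For all $i,x,y$, $\mathbb E\|\widetilde\nabla f_i(x,\xi)-\widetilde\nabla f_i(y,\xi)\|^2\le L^2\|x-y\|^2$.

This is weaker than the smoothness of every sample loss, which [1] assumes.

**Assumption 2 (Bounded variance).** For all $i,x$, $\mathbb E\widetilde\nabla f_i(x,\xi)=\nabla f_i(x)$ and $\mathbb E\|\widetilde\nabla f_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2$.

Together these make $f$ $L$-smooth, so $\|\nabla f(0)\|^2\le2L\Delta$.

**Assumption 3 (Network).** The graph is connected.

The mixing assumption of [1] on a gossip matrix $W$ gives $R\le1+\rho^{-1/2}\ln(2n)$, by the argument of [25]. Indeed, a scaled Chebyshev polynomial $p$ of degree $k$ has $\|p(W)-\mathbf 1\mathbf 1^\top/n\|\le2e^{-k\sqrt\rho}$. Once this is below $1/n$, every entry of $p(W)$ is positive, and so $R\le k$.

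**Assumption 4 (Noise model).** Let $\mathcal H_t$ consist of the samples and rounding variables drawn so far, all messages up to and including round $t$, the earlier noise, and the channel's internal state. The noise of round $t$ is any function of $\mathcal H_t$ and fresh randomness. Put

$$b_{ij}^{(t)}=\mathbb E[\delta_{ij}^{(t)}\mid\mathcal H_t],\qquad\beta_t^2=\max_{i,j}\|b_{ij}^{(t)}\|^2,\qquad D_t^2=\max_{i,j}\mathbb E\big[\|\delta_{ij}^{(t)}-b_{ij}^{(t)}\|^2\mid\mathcal H_t\big].$$

There are $\alpha\in(0,1]$ and $D<\infty$ such that, whatever the clients transmit, almost surely

$$\frac1T\sum_{t=1}^T\beta_t^2\le(1-\alpha)P,\qquad\frac1T\sum_{t=1}^TD_t^2\le D^2 .$$

*Remark.* The noise of [1], with variances $D_{t,j}^2$, is the case $\alpha=1$ and $D^2=\frac1T\sum_t\max_jD_{t,j}^2$. This equals $\bar D^2$ when the clients have equal variances, and is always at most $n\bar D^2$. Assumption 4 limits only time averages, so the bias may far exceed the signal in individual rounds.

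## III. Convergence Analysis

The clients know the tree and the constants in the assumptions. They use

$$\lambda=\frac{\alpha P}{\alpha P+4D^2},\qquad\nu=\frac{\lambda\alpha}{16},\qquad K_0=\Big\lfloor\frac{\nu T}{2000R\ln(nT)}\Big\rfloor,\qquad K_1=\Big(\frac{L\Delta(n\alpha T)^2}{\sigma^2}\Big)^{1/3},$$

$$K=\min\{K_0,\lceil K_1\rceil\},\qquad M=\Big\lfloor\frac{\alpha T}{96K}\Big\rfloor,$$

with $K_1=\infty$ if $\sigma=0$. If $K_0=0$ or $\sigma^2>nTL\Delta$, they simply return $0$.

**Theorem 1 (Smooth non-convex DFL under arbitrary noise).** *Let Assumptions 1–4 hold, and run either*

- ***FedEcho**, on a channel with an echo, or*
- ***FedKey**, with keys.*

*Then, for an absolute constant $C$,*

$$\mathcal E_T\le C\left[\Big(\frac{L\Delta\sigma}{n\alpha T}\Big)^{2/3}+\frac{\sigma^2}{n\alpha T}+\frac{L\Delta R\ln(nT)}{\alpha T}\Big(1+\frac{D^2}{\alpha P}\Big)\right].\tag{2}$$

The first two terms are the optimal error of a single machine that makes $n\alpha T$ oracle calls. The bias therefore costs the same, up to a constant, as shortening training from $T$ rounds to $\alpha T$ rounds. The topology and the noise variance appear only in the third term. No term depends on the dimension or on the heterogeneity of the data.

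Under the noise and mixing assumptions of [1], the bound becomes

$$\mathcal O\left(\Big(\frac{L\Delta\sigma}{nT}\Big)^{2/3}+\frac{\sigma^2}{nT}+\frac{L\Delta\ln(2n)\ln(nT)}{\sqrt\rho\,T}\Big(1+\frac{D^2}P\Big)\right).$$

Compared with FedNDL3, the channel term falls from $T^{-1/2}$ to $T^{-1}\log T$, the sampling term falls from $T^{-1/2}$ to $T^{-2/3}$, and the residual disappears.

For the converse, let $R_0\ge1$ be the largest distance between two sets of at least $n/4$ clients each. On the ring, the square torus and the complete graph, $R_0$ is within a constant factor of $R$. To see this, take opposite arcs, opposite bands, and disjoint sets, respectively.

**Theorem 2 (Lower bounds).** *Consider any randomized algorithm, with access to both an echo and keys, on any connected graph.*

*(a) If $d$ is large enough in terms of the other parameters, some instance satisfying Assumptions 1–4 has*

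$$\mathcal E_T\ge c\min\left\{L\Delta,\ \Big(\frac{L\Delta\sigma}{n\alpha T}\Big)^{2/3}+\frac{\sigma^2}{n\alpha T}+\frac{L\Delta R_0}{\alpha T}\Big(1+\frac{D^2}{\alpha P}\Big)\right\},$$

*where $c>0$ is an absolute constant.*

*(b) If $\alpha=0$ is allowed, then for all $d$ and $T$ some instance has $\mathcal E_T\ge L\Delta/2$. In this instance $\sigma=D=0$, and only one client's messages are disturbed.*

Part (a) concerns the class defined by Assumptions 1–4. We do not claim it for the smaller class considered in [1].

The two theorems give an exact threshold in terms of the average noise energy used in [1].

**Corollary 1 (Sharp threshold).** *Let Assumptions 1–3 hold. Let the sender-indexed noise be chosen causally but otherwise arbitrarily, subject only to $\frac1{nT}\sum_{t,j}\|\delta_j^{(t)}\|^2\le\bar D^2$. With an echo or with keys, the worst-case error can be made to vanish as $T\to\infty$ if and only if $n\bar D^2<P$.*

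*Proof.* Include the channel's coins in its initial state, so that $b=\delta$ and $D=0$. If $n\bar D^2<P$, Theorem 1 applies with $\alpha=1-n\bar D^2/P$. Otherwise the channel of Theorem 2(b) is admissible. ∎

*Remark (Computation).* Theorem 1 counts rounds and oracle calls, and it assumes exact real arithmetic. As stated, both algorithms search sets of size exponential in $d$. FedEcho can avoid this. Take the alphabet $\mathbb Z_q^d$ with $q=2\lceil nT^5\sqrt d\rceil+1$, and let $\pi$ reduce each coordinate modulo $q$. Let $\iota$ map onto a grid of spacing $\zeta=q^{-2}d^{-1/2}$, with two coordinates sharing one axis. Decoding is then coordinatewise rounding, and the number of arithmetic operations is polynomial in $n,d,T$. The same proof applies with $\ln(ndT)$ in place of $\ln(nT)$ in $K_0$ and in (2).

### A. Proof-Sketch

We measure the progress of a state $(z,s)$ toward a point $v^*$ by

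$$V(z,s;v^*)=\frac{\|z-v^*\|^2+s^2}{s}.$$

This is the exponential of a Busemann function in the half-space model of hyperbolic space. The update (1) multiplies $V$ by exactly $\varphi(u,w)$, where $u$ is the unit vector pointing toward $v^*$. If $\sqrt P u$ is sent and $\lambda=1$, this factor is at most $\frac12(1+\|\delta\|^2/P)$. So $V$ decays exponentially whenever the average noise power is below $P$, however the noise is distributed over time.

A client does not know its correct target $v^*$, which depends on later messages and on unfinished jobs. We show that its provisional target is far more accurate than the states it was computed from. A single potential, summed over all clients and including their unfinished work, then contracts at almost the rate of one link. In FedKey the same factor $\varphi$ serves as a test statistic.

In both cases the reference protocol is reproduced exactly with high probability. Appendices I–III give the details, and Appendix IV proves Theorem 2.

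## IV. Examples

We give two exact calculations and report no numerical experiments. Take $n=16$ and $f_i(x)=\frac12\|x-x^*\|^2$, with exact gradients. Run FedNDL3, whose update is

$$x_i^+=x_i-\eta\sum_jW_{ij}\big(\nabla f_j(x_j)+\delta_j\big),$$

from $0$ with $\eta=T^{-1/2}$.

*Independent noise on a ring.* With the weights $1/3$ used in [1], the alternating unit vector $a$ satisfies $Wa=-a/3$. Hence $Y=\sum_ia_ix_i$ obeys

$$Y^+=(1+\eta/3)Y+\frac\eta3\sum_ja_j\delta_j .$$

For independent centered noise of variance $D^2>0$, this gives

$$\mathbb E(C.E)_T\ge\frac{\eta^2D^2}{9n}(1+\eta/3)^{2T-2},$$

which grows exponentially in $\sqrt T$.

*Constant bias on a complete graph.* With weights $1/n$ and $\delta_j\equiv b$, the iterates approach $x^*-b$, and the error tends to $\|b\|^2$.

### A. Discussion

The first example shows that the consensus hypothesis of [1] is a real restriction, even when all clients have the same data. The second shows the same for the zero-mean hypothesis. Theorem 1 gives error $\mathcal O(T^{-1}\log T)$ in the first example for every $D$, and in the second whenever $\|b\|^2<P$.

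## V. Conclusion and Future Work

With an echo or with keys, DFL can be made to converge against every admissible channel exactly when the bound on the average power of the noise bias is below the transmit power. In high dimension, we determined the optimal rate on the standard topologies up to one logarithm in the communication term.

It remains open what the threshold is with neither an echo nor keys, whether the logarithm is necessary, and whether FedKey can be decoded efficiently.

## Appendix I. Theorems

In Appendices I–III we divide all signals by $\sqrt P$. Thus $P=1$, and $D^2$ stands for $D^2/P$.

Assign independent samples and rounding variables in advance to every possible job of every client. Each is used at most once, and the choice of which to use depends only on the past. This is therefore equivalent in law to fresh sampling.

These variables determine one run of the reference protocol, which does not depend on the channel. We call its symbols $q^*_{i,\ell}$, its views and its jobs *true*.

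Let $\mathcal F_t$ be generated by $\mathcal H_t$, all the job variables and all the keys, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The noise of round $t$ has the same conditional law given $\mathcal F_t$ as given $\mathcal H_t$.

**Theorem 3 (Simulation).** *Suppose $\nu T\ge1$ and $S<T$. In either setting of Theorem 1, the probability that some client does not end with its true string is at most*

$$T^{-5}+(nT)^{116(S+1)}e^{\lambda N-\nu T}.$$

This is proved in Appendices II and III.

**Theorem 4 (Reference protocol).** *Suppose $K\le T$ and $\sigma^2\le nTL\Delta$. If all clients end with their true strings with probability at least $1-2T^{-5}$, then*

$$\mathcal E_T\le\frac{703L\Delta}K+\frac{\sigma^2}{n\tau M}.$$

*Proof.* First consider the *exact run*, in which step 4 always uses $I=\sum_iI_i$. Its analysis follows [20], [21]. Let $e_k=g_k-\nabla f(x_k)$. Sampling and rounding errors are conditionally centered and independent across clients. Rounding contributes variance at most $\varepsilon^2d=L\Delta/T^2$. Hence

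$$\mathbb E\|e_k\|^2\le\frac{L\Delta}{T^2}+\begin{cases}\sigma^2/(n\tau M),&\tau\mid k,\\ \mathbb E\|e_{k-1}\|^2+\mathbb E\|g_{k-1}\|^2/(4nM),&\text{otherwise.}\end{cases}$$

Since $\tau\le nM$ and $K\tau\le T^2$, unrolling and summing over $k<K$ gives

$$\sum_k\mathbb E\|e_k\|^2\le L\Delta+\frac{K\sigma^2}{n\tau M}+\frac14\sum_k\mathbb E\|g_k\|^2 .$$

By smoothness,

$$4L\big(f(x_k)-f(x_{k+1})\big)\ge\|\nabla f(x_k)\|^2+\tfrac12\|g_k\|^2-\|e_k\|^2 .$$

Combining the last two displays,

$$\sum_k\mathbb E\Big[\|\nabla f(x_k)\|^2+\tfrac14\|g_k\|^2\Big]\le5L\Delta+\frac{K\sigma^2}{n\tau M}\le6L\Delta T^2 .\tag{3}$$

The vector $\varepsilon I/n$ is either $g_k$ or $g_k-g_{k-1}$. By (3), its second moments sum over $k$ to at most $96L\Delta T^2$. The event $I\notin\mathcal B$ means that $\|\varepsilon I/n\|^2>L\Delta T^8$. So the reference protocol differs from the exact run with probability at most $96T^{-6}$.

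Also $\mathbb E\|x_k\|^2\le6T^3\Delta/L$ by (3). Thus $x_k$ is replaced by $0$ with probability at most $6/T$, which adds at most $12L\Delta/T$ to the error.

Outside an event of probability at most $98T^{-5}$, all clients return the list of the exact run, and the consensus error is zero. On that event, every returned point still has norm at most $T^2\sqrt{\Delta/L}$, so

$$\|\nabla f(\bar x_k)\|^2+L^2(C.E)_k\le7L\Delta T^4 .$$

This adds at most $686L\Delta/T$. Dividing (3) by $K$ and adding the two corrections proves the claim. ∎

**Proof of Theorem 1.** If $K_0=0$ or $\sigma^2>nTL\Delta$, the bracket in (2) is at least a constant times $L\Delta$, and returning $0$ suffices.

Otherwise $\nu T\ge2000R\ln(nT)$. It follows that $M\ge1$, $M\ge\alpha T/(192K)$, and $S+1\le4RK\le T$. Moreover,

$$\lambda N\le3\lambda KM\le\nu T/2,\qquad116(S+1)\ln(nT)\le\nu T/4 .$$

By Theorem 3, the failure probability is at most $T^{-5}+e^{-\nu T/4}\le2T^{-5}$. Theorem 4 now gives

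$$\mathcal E_T\le703\Big(\frac{L\Delta}{K_0}+\frac{L\Delta}{K_1}\Big)+\frac{192^2\sigma^2K^2}{(n\alpha T)^2}+\frac{192\,\sigma^2}{n\alpha T}.$$

To obtain (2), use $K_0\ge\nu T/(4000R\ln(nT))$ and $1/\nu=\frac{16}\alpha(1+4D^2/\alpha)$. When $\sigma>0$, also use $K^2\le2K_1^2+2$, $n\alpha T\ge1$, and

$$\frac{L\Delta}{K_1}=\frac{\sigma^2K_1^2}{(n\alpha T)^2}=\Big(\frac{L\Delta\sigma}{n\alpha T}\Big)^{2/3}.\qquad∎$$

Three lemmas are common to both algorithms.

**Lemma 1 (Alphabet).** *The maps $\pi$ and $\iota$ of Section II exist for some $Q\le(nT)^{24(d-1)}$.*

*Proof.* The unit cubes centered at the points of $\mathcal B$ lie in a ball of radius $(nT^5+\frac12)\sqrt d$. Comparing volumes gives

$$|\mathcal B|\le\big(\sqrt{2\pi e}\,(nT^5+\tfrac12)\big)^d\le(7nT^5)^d .$$

Choose a prime $Q$ with $|\mathcal B|^2<Q\le2|\mathcal B|^2$. Then $Q\le(nT)^{12d}\le(nT)^{24(d-1)}$.

Coordinates of points of $\mathcal B$ differ by less than $|\mathcal B|$, so distinct points remain distinct modulo $Q$. A uniformly random linear form modulo $Q$ identifies a given pair with probability $1/Q$. There are fewer than $Q$ pairs, so some form is injective on $\mathcal B$.

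Finally, the $\zeta$-balls around a maximal $\zeta$-separated subset of the unit ball of $\mathbb R^{d-1}$ cover that ball. The subset therefore has at least $\zeta^{-(d-1)}\ge Q$ points. ∎

The next lemma consists of elementary facts of hyperbolic geometry. Part (c) is the classical normalization of the Poisson kernel.

**Lemma 2 (Geometry).** *Let $u=\Gamma(z,s;v^*,0)$.*

*(a) The update (1) satisfies $V(z^+,s^+;v^*)=V(z,s;v^*)\,\varphi(u,w)$.*

*(b) If $h>0$ and $m=\Gamma(z,s;v,h)$, then $V(z,s;v^*)\,\|m-u\|^2\le2V(v,h;v^*)$.*

*(c) If $u'$ is uniform on the unit sphere of $\mathbb R^d$, then $\mathbb E\,\varphi(u',w)^{-(d-1)}=1$ for every $w$.*

*Proof.* Put $g=v^*-z$.

(a) Let $r=\sqrt{1+\|w\|^2}$, so that $1+\|w'\|^2=(r-w_d)(r+w_d)$. Then

$$\begin{aligned}V(z^+,s^+;v^*)&=\frac{\|g\|^2}{s^+}-2\langle g,w'\rangle+s^+(1+\|w'\|^2)\\&=\frac{\|g\|^2(r-w_d)}s-2\langle g,w'\rangle+s(r+w_d)\\&=\frac{\|g\|^2+s^2}s\big(r-\langle u,w\rangle\big).\end{aligned}$$

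(b) Expanding the inner product gives

$$1-\langle m,u\rangle=\frac{2s^2(\|v-v^*\|^2+h^2)}{(\|v-z\|^2+h^2+s^2)(\|g\|^2+s^2)}.$$

Now use $h^2+s^2\ge2hs$ and $\|m-u\|^2\le2(1-\langle m,u\rangle)$.

(c) The map $v\mapsto\Gamma(z,s;v,0)$ is an inverse stereographic projection with conformal factor $2/V(z,s;v)$. It therefore carries the probability density $c_dV(z,s;v)^{-(d-1)}$ to the uniform law, where $c_d$ depends only on $d$. By (a), the expectation equals $\int c_dV(z^+,s^+;v)^{-(d-1)}\,dv=1$. ∎

**Lemma 3 (Drift).** *Define*

$$a_t=1-\frac\lambda2+\frac\lambda2\Big(1+\frac\alpha2\Big)\beta_t^2+\frac{\lambda^2}2D_t^2,$$

*and note that $a_t\ge1-\lambda/2\ge e^{-\lambda}$.*

*(a) Every $\mathcal F_t$-measurable unit vector $u$ satisfies*

$$\mathbb E_t\,\varphi(u,w_{ij}^{(t)})\le a_t+\frac3{2\alpha}\|u-m_j^{(t)}\|^2 .$$

*(b) Let $\Psi_t\ge0$ be a process such that $\Psi_{t-1}$ is $\mathcal F_t$-measurable and $\mathbb E_t\Psi_t\le(a_t+\nu)\Psi_{t-1}$. Then $\mathbb E\Psi_T\le e^{-\nu T}\mathbb E\Psi_0$.*

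*Proof.* (a) From $\sqrt{1+x}\le1+x/2$ we get $\varphi(u,w)\le\frac12(1+\|u-w\|^2)$. Dropping indices, convexity and Young's inequality give

$$\begin{aligned}\mathbb E_t\|u-w\|^2&\le\|(1-\lambda)u+\lambda(u-m-b)\|^2+\lambda^2D_t^2\\&\le1-\lambda+\lambda\Big(1+\frac\alpha2\Big)\beta_t^2+\lambda\Big(1+\frac2\alpha\Big)\|u-m\|^2+\lambda^2D_t^2 .\end{aligned}$$

Since $\lambda(1+2/\alpha)\le3/\alpha$, the claim follows.

(b) We have $(1+\alpha/2)(1-\alpha)\le1-\alpha/2$ and $\lambda D^2\le\alpha/4$. Assumption 4 therefore gives

$$\frac1T\sum_ta_t\le1-\frac{\lambda\alpha}8=1-2\nu .$$

Hence $\prod_{t\le T}(a_t+\nu)\le e^{-\nu T}$ almost surely. The process $\Psi_t/\prod_{r\le t}(a_r+\nu)$ is a nonnegative supermartingale, which proves the claim. ∎

## Appendix II. Proof for FedEcho

Let $v_i^*=\sum_{\ell\le S}\theta_\ell\iota(q^*_{i,\ell})$ and $V_i=V(z_i,s_i;v_i^*)$. If the first unfinished true job of client $i$ belongs to stage $\ell^*$ and has $r$ calls left, put

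$$U_i=\theta_{\ell^*}e^{\lambda r}/\kappa .$$

If all its true jobs are finished, put $U_i=0$. The potential is

$$\Psi=\sum_i(V_i+U_i).$$

Fix a round $t$ and a client $i$. Quantities are taken at the start of the round, and a superscript $+$ marks their values at its end. Let

$$E=\max_{j\in\mathcal N_i}\|z_j-v_j^*\|,\qquad\bar s=\max_{j\in\mathcal N_i}s_j .$$

By the definition of $V$, each of $2E$, $\bar s$ and $E^2/\bar s$ is at most $\max_jV_j$.

**Step 1: Decoding.** The scales satisfy $\sum_{l\ge\ell}\theta_l\le2\theta_\ell$ and $\sum_{l>\ell}\theta_l\le\zeta\theta_\ell/4$.

Suppose $\|z_j-v_j^*\|<\zeta\theta_\ell/4$. By induction on $l\le\ell$, the $l$-th decoding residual lies at distance less than $\zeta\theta_l/2$ from $\theta_l\iota(q_{j,l}^*)$. So the first $\ell$ symbols are decoded correctly.

Consequently, if the view $\hat H_\ell$ is false, then $E\ge\zeta\theta_{\ell-1}/4$. Equivalently,

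$$\theta_\ell e^{\lambda N_\ell}\le\kappa^2E .\tag{4}$$

**Step 2: Unfinished work.** We claim that

$$U_i^+\le a_tU_i+\kappa\Psi .\tag{5}$$

This is clear if $U_i=0$.

If $\hat H_{\ell^*}$ is true, then so are the earlier views, and the client makes a call for the true job of stage $\ell^*$. Thus $U_i^+\le e^{-\lambda}U_i\le a_tU_i$. This also holds if the call finishes the job, because $\theta_le^{\lambda N_l}\le\theta_{\ell^*}$ for every $l>\ell^*$.

If $\hat H_{\ell^*}$ is false, then no true job advances, and (4) gives $U_i^+=U_i\le\kappa E\le\kappa\Psi$.

**Step 3: The provisional target.** Let $\ell,v,h$ be as in the algorithm. We claim that

$$V(v,h;v_i^*)=\frac{\|v-v_i^*\|^2}h+h\le5\kappa\Psi .\tag{6}$$

Suppose first that all views $\hat H_l$ with $l\le\min\{\ell,S\}$ are true. Then either $\ell=\ell^*$, or $\ell=S+1$ and $v=v_i^*$. In both cases $\|v-v_i^*\|\le2\theta_\ell$ and $\theta_\ell\le\kappa U_i$. Since $h=\theta_\ell+\kappa\bar s$, the left side of (6) is at most

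$$5\theta_\ell+\kappa\bar s\le5\kappa(U_i+\bar s)\le5\kappa\Psi .$$

Otherwise, let $l\le\min\{\ell,S\}$ be the first stage with a false view. The expansions of $v$ and $v_i^*$ agree before stage $l$. By (4) and $\kappa\le1/4$,

$$\|v-v_i^*\|\le4\theta_l\le\kappa E,\qquad\theta_\ell\le\theta_l\le\kappa^2E .$$

The left side of (6) is then at most $\kappa E^2/\bar s+\kappa^2E+\kappa\bar s\le3\kappa\Psi$.

**Step 4: Contraction.** Apply Lemma 2(a) and Lemma 3(a) with $u=\Gamma(z_i,s_i;v_i^*,0)$. Then Lemma 2(b) and (6) give

$$\mathbb E_tV_i^+\le a_tV_i+\frac3{2\alpha}V_i\|u-m_i^{(t)}\|^2\le a_tV_i+\frac{15\kappa}\alpha\Psi .$$

Adding (5) and summing over the clients,

$$\mathbb E_t\Psi^+\le\Big(a_t+\frac{16n\kappa}\alpha\Big)\Psi\le(a_t+\nu)\Psi .$$

The last step uses $16/\alpha\le1/\nu$ and $n\kappa\le T^{-2}\le\nu^2$.

Initially $V_i\le2$ and $U_i\le1$, so Lemma 3(b) gives $\mathbb E\Psi_T\le3ne^{-\nu T}$. By Step 1, a wrong final string forces $\Psi_T\ge\zeta\theta_S/2$. By Markov's inequality, this has probability at most

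$$\frac{6n}\zeta\Big(\frac4{\kappa^2\zeta}\Big)^Se^{\lambda N-\nu T}\le(nT)^{30(S+1)}e^{\lambda N-\nu T}.$$

This proves Theorem 3 for FedEcho. ∎

## Appendix III. Proof for FedKey

Consider the *guarded run*, in which a packet is tested only after its sender has transmitted it at least once. By induction, every job performed and every symbol recorded in this run is true.

**Step 1: The guard is rarely needed.** Fix a link $(i,j)$, a packet $p$, and rounds $t'\le t$. Until $j$ first transmits $p$, neither the guarded run nor the channel consults the vectors $c_j^{(r)}(p)$. The run stopped at that moment is therefore independent of them.

By Lemma 2(c) and Markov's inequality, the probability that $p$ is unsent by round $t$ and yet passes the test on rounds $t',\dots,t$ is at most $\vartheta^{d-1}$. A union bound shows that the real and guarded runs differ with probability at most

$$n^2T^2(S+1)Q^2\vartheta^{d-1}\le n^2T^3(nT)^{-8(d-1)}\le T^{-5}.$$

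**Step 2: Phases.** Divide the guarded run into consecutive phases: work phase $1$, talk phase $1$, work phase $2$, and so on.

Work phase $\ell$ lasts $N_\ell+1$ rounds. At its start every client knows its view for stage $\ell$, so at its end every client has completed that stage.

In talk phase $\ell$, call the link $(i,j)$ *pending* if $i$ has not yet recorded $q_{j,\ell}^*$. The phase lasts until no link is pending, and it may be empty.

While $(i,j)$ is pending, $i$ cannot complete stage $\ell+1$, and so $j$ cannot complete stage $\ell+2$. The packet of $j$ therefore has index $\ell$ or $\ell+1$. It contains $q_{j,\ell}^*$, and it changes at most once.

Set $Y_{ij}=1$ at the start of the talk phase. In each round, multiply it by $\varphi(m_j^{(t)},w_{ij}^{(t)})$, unless $j$ changes its packet at the end of that round. In that case reset it to $\nu\vartheta$.

While the link is pending, the acceptance rule ensures that $Y_{ij}\ge\vartheta$ before the reset and $Y_{ij}\ge\nu\vartheta^2$ after it. So in every round that starts with the link pending,

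$$Y_{ij}^+\le\big(\varphi(m_j^{(t)},w_{ij}^{(t)})+\nu\big)Y_{ij}.\tag{7}$$

**Step 3: The potential.** Let $\omega_0=1$ and $\omega_\ell=(\nu\vartheta/n)^2e^{-\lambda(N_\ell+1)}\omega_{\ell-1}$. Between rounds, define

$$\Psi=\begin{cases}\omega_\ell e^{\lambda r}&\text{if }r\ge1\text{ rounds of work phase }\ell\text{ remain},\\ \omega_\ell n^{-2}\sum_{(i,j)\text{ pending}}Y_{ij}&\text{if the next round is in talk phase }\ell,\\ 0&\text{after talk phase }S.\end{cases}$$

In a round of work phase $\ell$, we have $\Psi^+\le e^{-\lambda}\Psi$. This includes the last round of the phase, after which $\Psi^+\le\omega_\ell$.

In a round of talk phase $\ell$, we have $\Psi\ge\omega_\ell\nu\vartheta^2/n^2$. If the phase ends in this round, then $\Psi^+\le(\nu\vartheta/n)^2\omega_\ell\le\nu\Psi$. If it continues, (7) applies. In both cases,

$$\Psi^+\le\omega_\ell n^{-2}\sum_{(i,j)\text{ pending}}\big(\varphi(m_j^{(t)},w_{ij}^{(t)})+\nu\big)Y_{ij},$$

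where the sum is over links pending at the start of the round. Lemma 3(a) with $u=m_j^{(t)}$ gives $\mathbb E_t\Psi^+\le(a_t+\nu)\Psi$.

We have $\Psi_0\le1$. If some client has not finished by round $T$, then $\Psi_T\ge(\nu\vartheta/n)^2\omega_S$. By Lemma 3(b), Markov's inequality and $1/\nu\le T$, this has probability at most

$$\Big(\frac{en^2}{\nu^2\vartheta^2}\Big)^{S+1}e^{\lambda N-\nu T}\le(nT)^{116(S+1)}e^{\lambda N-\nu T}.$$

Together with Step 1, this proves Theorem 3 for FedKey. ∎

## Appendix IV. Proof of the Lower Bounds

By drawing a common uniform index into the lists, we may assume that client $i$ returns a single point $x_i$. Smoothness gives

$$\mathcal E_T\ge\frac1{2n}\sum_i\mathbb E\|\nabla f(x_i)\|^2 .\tag{8}$$

Below, $c$ denotes positive absolute constants.

**Proof of Theorem 2(b).** Let $\delta_1^{(t)}=-m_1^{(t)}$, and leave the other messages undisturbed. Fix a vector $a$ with $\|a\|^2=2L\Delta$, and take

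$$f_1(x)=\frac L2\|x\|^2\pm n\langle a,x\rangle,\qquad f_i(x)=\frac L2\|x\|^2\quad(i>1).$$

Then $f(0)-\inf f=\Delta$. For $i>1$, the law of $x_i$ does not depend on the sign. The average of $\|Lx_i\pm a\|^2$ over the two signs is at least $2L\Delta$. By (8), one sign gives $\mathcal E_T\ge\frac{n-1}nL\Delta\ge L\Delta/2$. ∎

For part (a), call a channel *gated* if it selects a set of open rounds in advance, independently of the clients. In an open round it delivers a fixed multiple of each message. In every other round it delivers $0$.

**Lemma 4.** *Suppose a gated channel has at most $T_0$ open rounds with probability at least $1/2$. For large enough $d$, every algorithm has an instance with exact gradients on which*

$$\mathcal E_T\ge\frac{cL\Delta}{1+T_0/R_0}.$$

*Proof.* We use the chain function, random rotation and soft projection of [26], and we split the chain between distant clients as in [23], [28].

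*The chain.* Let $J=\lfloor T_0/R_0\rfloor+2$. Define $\chi(x)=0$ for $x\le1/2$ and $\chi(x)=\exp(1-(2x-1)^{-2})$ otherwise. Let $\Phi(x)=\sqrt e\int_{-\infty}^xe^{-y^2/2}dy$. For $z\in\mathbb R^J$, with $z_0=1$, put

$$F_k(z)=\chi(-z_{k-1})\Phi(-z_k)-\chi(z_{k-1})\Phi(z_k),\qquad F=\sum_{k=1}^JF_k .$$

By [27, Lemma 2], this function has three properties:

- $F(0)-\inf F\le12J$.
- $\|\nabla F\|_\infty\le23$.
- If $|z_J|\le1$, then some $j$ has $|z_j|\le1$ and $|\partial_jF(z)|>1$.

*The instance.* Let $U=[u_1,\dots,u_J]$ be a uniformly random orthonormal frame in $\mathbb R^d$. Put

$$r=460\sqrt J,\qquad\mu(x)=(1+\|x\|^2/r^2)^{-1/2},\qquad\varrho(x)=\mu(x)x .$$

Then $\|\varrho\|\le r$. The Jacobian of $\varrho$ is $\mu\,(\mathrm{Id}-\varrho\varrho^\top/r^2)$, which has norm at most $1$ and is $\mathcal O(1/r)$-Lipschitz.

Choose sets $A_0,A_1$ of at least $n/4$ clients each, at distance $R_0$. For $i\in A_p$, let

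$$\hat f_i(x)=\frac{\|x\|^2}{10}+\frac n{|A_p|}\sum_{k\equiv p\ (\mathrm{mod}\ 2)}F_k\big(U^\top\varrho(x)\big).$$

For every other client, let $\hat f_i(x)=\|x\|^2/10$. The average is $\hat f(x)=\|x\|^2/10+F(z)$, where $z=U^\top\varrho(x)$.

Terms $F_k$ of equal parity involve disjoint coordinates and have bounded first and second derivatives. Their sum thus has gradient of norm $\mathcal O(\sqrt J)$ and Hessian of norm $\mathcal O(1)$. It follows that every $\hat f_i$ is $C_0$-smooth for an absolute constant $C_0$.

We next show that $|z_J|\le1$ implies $\|\nabla\hat f(x)\|\ge1/2$. Note that $\|\nabla F\|\le r/20$. If $\|x\|>r/2$, then $\|\nabla\hat f(x)\|\ge r/10-r/20>1/2$. Otherwise $\mu\ge2/\sqrt5$, and the index $j$ from the third property gives

$$|\langle u_j,\nabla\hat f(x)\rangle|\ge\mu\Big(1-\frac1{20}\Big)-\frac1{5\mu}>\frac12 .$$

Finally, set $f_i(x)=(La^2/C_0)\hat f_i(x/a)$ with $a^2=C_0\Delta/(12LJ)$. These functions are $L$-smooth, and $f(0)-\inf f\le\Delta$. Moreover,

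$$|\langle u_J,\varrho(x/a)\rangle|\le1\quad\Longrightarrow\quad\|\nabla f(x)\|^2\ge\frac{L\Delta}{48C_0J}.\tag{9}$$

*The flow of information.* Fix the algorithm's randomness and a set of at most $T_0$ open rounds. Let $k_i(s)$ be the largest $k\ge1$ such that

$$(k-1)R_0+\operatorname{dist}(i,A_{k\bmod2})\le s,$$

or $0$ if there is none. Then $k_i(s)<J$ for $s\le T_0$, and $k_j(s)\le k_i(s+1)$ for $j\in\mathcal N_i$. For $i\in A_p$ we also have $k_i(s)\equiv p\pmod2$. Indeed, if an index of the other parity qualifies, then so does the next index, and $k=1$ always qualifies on $A_1$.

Consider a truncated run. In it, a call made by client $i$ after $s$ open transmissions is answered with the terms $F_k$, $k>k_i(s)$, deleted. By induction, everything that client $i$ knows at that time is a function of $u_1,\dots,u_{k_i(s)}$. So every point $x$ that it queries or returns at that time satisfies

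$$\mathbb E\langle u_k,\varrho(x/a)\rangle^2\le\frac{r^2}{d-J}\qquad\text{for all }k>k_i(s).$$

There are at most $n(2T+1)J$ such inner products. For large $d$, with probability at least $1/2$, all of them are below $1/2$ in absolute value.

By the parity property, each deleted term of client $i$ has $k-1>k_i(s)$. On the event above, it therefore vanishes near the query point. The truncated and real runs then coincide, and (9) applies to every returned point. Averaging over $U$ and using (8) proves the lemma. ∎

**Proof of Theorem 2(a).** It suffices to obtain each term separately, truncated at $L\Delta$.

*The term $L\Delta R_0/(\alpha T)$.* Deliver all messages exactly in the first $\lceil\alpha T\rceil$ rounds, and cancel them afterwards. This channel satisfies Assumption 4. Lemma 4 gives

$$\mathcal E_T\ge c\min\{L\Delta,\ L\Delta R_0/(\alpha T)\}.$$

If $\alpha T<1$, this already proves the theorem, so assume $\alpha T\ge1$.

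*The term containing $D$.* Open each round independently with probability $p=\alpha^2P/(\alpha^2P+D^2)$, and deliver $(\alpha/p)m$ in open rounds. The bias is $-(1-\alpha)m$, and the variance is at most $\alpha^2P(1-p)/p=D^2$. So Assumption 4 holds. By Markov's inequality, Lemma 4 applies with $T_0=2pT$. It gives

$$\mathcal E_T\ge c\min\Big\{L\Delta,\ \frac{L\Delta R_0D^2}{\alpha^2PT}\Big\}.$$

*The terms containing $\sigma$.* We use [27, Theorem 3]. It states that for $\epsilon\le c\sqrt{L\Delta}$, in sufficiently high dimension, every randomized single-machine algorithm needs at least $c(L\Delta\sigma\epsilon^{-3}+\sigma^2\epsilon^{-2})$ two-point calls to guarantee $\mathbb E\|\nabla G(x)\|\le\epsilon$. The guarantee is over all $G$ with $G(0)-\inf G\le\Delta$ and all oracles satisfying Assumptions 1 and 2.

Apply this with parameters $(L/2,\Delta,\sigma/2)$. Give $\lceil n/2\rceil$ clients the function $G$ and its oracle, both multiplied by $n/\lceil n/2\rceil\le2$. Give the remaining clients the zero function. Then $f=G$, and Assumptions 1 and 2 hold.

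Use the first channel above. The output of a uniformly chosen client with the zero function can be simulated on one machine with at most $n\lceil\alpha T\rceil\le2n\alpha T$ calls. At least $n/3$ clients have the zero function. Therefore (8) and Jensen's inequality give, for some $G$,

$$\mathcal E_T\ge c\min\Big\{L\Delta,\ \Big(\frac{L\Delta\sigma}{n\alpha T}\Big)^{2/3}+\frac{\sigma^2}{n\alpha T}\Big\}.\qquad∎$$
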